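# Self-Regularization of the Empirical Bayes Estimate of an Arbitrary Dirichlet in the Latent Dirichlet Allocation Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Latent Dirichlet Allocation with $K$ topics and an arbitrary Dirichlet prior on the topic proportions, the marginal likelihood is unchanged when the $K$ Dirichlet parameters are permuted. We ask what this symmetry does to the empirical Bayes estimate, and show that it makes the estimate adapt, with no penalty or tuning, to the number $r$ of distinct values among the true parameters. As the number of documents $D$ grows, the estimate reproduces the true ties exactly with positive probability. For sparse topics, its standardized squared error is at most of order $(rK)^{1/2}$ and the likelihood ratio statistic is at most of order $r$, up to logarithmic factors. The usual theory predicts order $K$ for both. When topics outnumber documents, the unconstrained estimate remains consistent, under sparse priors, for $K=D^{\lambda}$ with $\lambda<2r/(2r-1)$. Above this exponent, the truth cannot be distinguished from certain alternatives by any method.

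*Key words and phrases:* Empirical Bayes inference, label switching, latent Dirichlet allocation, marginal likelihood, profile maximum likelihood.

## 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains a collection of documents through $K$ topics, each a distribution on a vocabulary of $V$ terms. We consider $D$ documents of a common length $n\ge4$, and assume that $V\ge K\ge2$. Given the hyperparameter $h=(\eta,\alpha)\in(0,\infty)^{K+1}$, the corpus $w$ is generated as follows, with independent draws at each stage.

1. The rows $\beta_1,\dots,\beta_K$ of the topic matrix $\beta$ are drawn from $\mathrm{Dir}_V(\eta,\dots,\eta)$.
2. The topic proportions $\theta_1,\dots,\theta_D$ are drawn from $\mathrm{Dir}_K(\alpha)$.
3. Position $i$ of document $d$ receives a topic $z_{di}$ drawn from $\theta_d$.
4. The word $w_{di}$ is drawn from $\beta_{z_{di}}$.

Let $m(h)=m_w(h)$ be the marginal probability of the corpus. The empirical Bayes estimate $\hat h=(\hat\eta,\hat\alpha)$ is a maximizer of $m$.

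George and Doss (2018) give a Monte Carlo method for computing $\hat h$. In their Remark 2 they advise against leaving $\alpha$ arbitrary when $K$ is large, even if $\hat h$ could be computed exactly. Their argument is that $\hat h$ should be asymptotically normal, with a standardized squared error that is chi-square on $K+1$ degrees of freedom. The advice matters, because Wallach et al. (2009) found substantial practical advantages in an asymmetric $\alpha$.

This argument leaves out one feature of the model. The topics in line 1 are exchangeable, so for every permutation matrix $\sigma$,
$$m(\eta,\sigma\alpha)=m(\eta,\alpha).\tag{1.1}$$
Label switching is usually treated as a nuisance that disappears once the coordinates are sorted. But $m$ *sums* over the labellings, and when coordinates of $\alpha$ are close, many terms of the sum contribute at once. What does this do to the accuracy of $\hat h$?

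We show that it regularizes the estimate. Suppose that the true $\alpha$ takes $r$ distinct values. In the regime considered by George and Doss, we identify the limit of the marginal likelihood, which is Gaussian in shape if $r=K$ but in general is not (Theorem 1). We then show that the squared error grows like $(rK)^{1/2}$ at most, up to logarithmic factors and a condition number that tends to 1 for sparse topics (Theorem 2). When topics outnumber documents, we find the largest exponent of growth of $K$ at which the hyperparameter can be separated from all alternatives, and show that $\hat h$ is consistent up to that exponent (Theorem 3). The estimate is never told the value of $r$.

The closest earlier work concerns likelihoods from which labels have been removed deliberately. Van Zwet (2014) maximizes the likelihood of a shuffled parameter vector and relates the resulting shrinkage to the James–Stein phenomenon. Han and Niles-Weed (2024) and Liang and Han (2025) compare mixtures over permutations with iid mixtures. For iid Gaussian mixtures, Polyanskiy and Wu (2020) show that the nonparametric maximum likelihood estimate has logarithmically many atoms, and we borrow the term "self-regularization" from them. We know of no earlier bound of the type in Theorem 2 for the maximizer of a permutation mixture, even with independent coordinates.

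For discrete samples, the unlabelled estimate is the profile maximum likelihood of Orlitsky et al. (2004), whose examples already exhibit ties. Acharya et al. (2017) introduced the idea of analyzing it by combining a test with a count of profiles, and we use that idea throughout. Han and Shiragur (2021) reduced the cost of the count, for a sample of size $N$, to $\exp(N^{1/3+\epsilon})$. This is too large to give the thresholds in Theorem 3. Hao and Orlitsky (2019) obtained a nearly optimal test of uniformity from profile maximum likelihood, which is the analogue of our case $r=1$ when the topics are observed. Theorem 3 treats every $r$, with latent topics and with both Dirichlet concentrations unknown.

Section 2 deals with many documents and Section 3 with many topics. Section 4 discusses computation and limitations. The proofs are in the Appendix.

## 2 The Empirical Bayes Estimate When the Number of Documents Is Large

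In this section $K$, $V$ and $n$ are fixed and $D\to\infty$. Section 2.1 identifies the limit of the marginal likelihood, and Section 2.2 shows how its maximizers depend on $K$. We impose two conditions.

**C1** The estimate $\hat h$ maximizes $m$ over a compact set $[\eta_L,\eta_U]\times[\alpha_L,\alpha_U]^K\subset(0,\infty)^{K+1}$, and the true value $\alpha_0$ lies in $(\alpha_L,\alpha_U)^K$.

**C2** The realized topic matrix $\beta_0$ has positive entries and rank $K$.

Condition C2 holds with probability one under line 1. Probabilities in this section are conditional on $\beta_0$ unless we say otherwise.

### 2.1 The Limiting Form of the Marginal Likelihood

Given $\beta$, the documents are iid. Let $\mathcal I$ be the Fisher information of one document for $(\alpha,\beta)$ at $(\alpha_0,\beta_0)$. It is nonsingular by Lemma 1 in the Appendix. Let
$$\Omega=\mathcal I_{\alpha\alpha}-\mathcal I_{\alpha\beta}\mathcal I_{\beta\beta}^{-1}\mathcal I_{\beta\alpha}$$
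be the efficient information for $\alpha$, and write $\|t\|_\Omega^2=t^\top\Omega t$.

The $r$ distinct values of $\alpha_0$ divide the coordinates into $r$ blocks. Let $G$ be the group of permutations that preserve each block. For $Y\sim\mathcal N_K(0,\Omega)$, define
$$L(t)=\frac1{|G|}\sum_{\sigma\in G}\exp\Big(\langle\sigma t,Y\rangle-\tfrac12\|\sigma t\|_\Omega^2\Big),\qquad t\in\mathbb R^K.\tag{2.1}$$
Order the coordinates of $\hat\alpha$ so as to minimize its Euclidean distance from $\alpha_0$, and let
$$\hat t_D=D^{1/2}(\hat\alpha-\alpha_0),\qquad W_D=2\log\frac{\max_h m(h)}{\max_\eta m(\eta,\alpha_0)}.$$

**Theorem 1** *Assume C1 and C2. Then:*

1. *The variables can be realized on one probability space in such a way that, almost surely, $W_D\to2\log\max_tL(t)$, the sequence $\hat t_D$ is bounded, and all its limit points maximize $L$.*
2. *The probability that $\hat\alpha$ has exactly the same ties as $\alpha_0$ has a positive lower limit.*

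**Remark 1** Suppose that $K=2$, $r=1$, and $\Omega$ is permutation invariant. In standardized coordinates, the difference $s$ between the two components enters (2.1) through the factor $\cosh(sy)e^{-s^2/2}$, where $y$ is standard normal. This factor is maximized at $s=0$ exactly when $|y|\le1$. The maximizer of $L$ is therefore exactly symmetric with probability about $.68$.

### 2.2 The Size of the Error When There Are Many Topics

If $r=K$, then (2.1) has a single term, and both $W_D$ and $\|\hat t_D\|_\Omega^2$ converge to $\chi^2_K$. The next theorem shows that both are far smaller when $r\ll K$.

Let $\Omega_*$ be the efficient information computed with $V=K$ at the identity topic matrix, which is still treated as unknown. This matrix commutes with $G$, and we will see that $\Omega\preceq\Omega_*$. Let $\kappa\ge1$ be the smallest number for which $\Omega_*\preceq\kappa\Omega$.

**Theorem 2** *There are absolute constants $C,c>0$ for which the following hold.*

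1. *With probability at least $1-1/K$, every maximizer $t$ of $L$ satisfies*
$$2\log L(t)\le C\kappa\,r\log^3K\qquad\text{and}\qquad\|t\|_\Omega^2\le C\kappa^2(rK)^{1/2}\log^3K.$$
2. *Suppose that $r=1$ and that $K$ exceeds a number depending only on $\kappa$. With probability at least $.4$, every maximizer satisfies $\|t\|_\Omega^2\ge cK^{1/2}/(\kappa^2\log K)$.*
3. *Fix $K$, $n$ and $\alpha_0$, and draw $\beta_0$ according to line 1. If $\eta\to0$ and $V\to\infty$, at any relative rate, then $\kappa\to1$ in probability.*

By Theorem 1, the bounds in Parts 1 and 2 carry over to $W_D$ and $D\|\hat\alpha-\alpha_0\|_\Omega^2$ as $D\to\infty$. Thus, for sparse topics, fitting an arbitrary Dirichlet when a symmetric one is correct produces a standardized squared error of order $K^{1/2+o(1)}$.

The proof of Part 1 starts from an elementary inequality. Let $f_h$ be densities, and suppose that $f_{\hat h}\ge f_{h_0}/2$ at the observed data. For every event $E$ and parameter set $\mathcal B$,
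$$P_{h_0}(\hat h\in\mathcal B)\le P_{h_0}(E^c)+2\int_E\sup_{h\in\mathcal B}f_h.\tag{2.2}$$
We take $E$ to be the acceptance region of a test of $h_0$ against $\mathcal B$. In a regular $K$-dimensional family, moving the supremum outside the integral costs a factor exponential in $K$. A symmetrized density depends on its parameter essentially through the distribution of a latent histogram, and few histograms are compatible with $E$. The cost then falls to $\exp(C\kappa r\log^3K)$.

## 3 The Empirical Bayes Estimate When Topics Outnumber Documents

We now keep $n$ fixed, let $K$ and $V$ grow with $D$, and no longer condition on $\beta$. For any $h$, write
$$A=\sum_k\alpha_k,\qquad p=\alpha/A,\qquad\gamma=V\eta.$$
We say that a sequence $h_0=h_{0,D}$ *has limit* $(\gamma_0,A_0,F)$ if:

- its values of $\gamma$ and $A$ converge to $\gamma_0,A_0\in(0,\infty)$;
- the numbers $Kp_k$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $F$.

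A bounded $A$ is the scaling of the common defaults $\alpha_k=50/K$ and $\alpha_k=1/K$. A bounded $\gamma$ means that topics are sparse. In view of (1.1), we measure error by
$$\Delta(h,h')=V|\eta-\eta'|+\min_\sigma\|\alpha-\sigma\alpha'\|_1 .$$

Let $r\le\infty$ be the number of support points of $F$, and put $\lambda_r=2r/(2r-1)$, with $\lambda_\infty=1$. We place no constraint on the estimate: $\hat h$ is any point of $(0,\infty)^{K+1}$ with $m(\hat h)\ge\frac12\sup_hm(h)$.

**Theorem 3** *Suppose that $V\ge K\ge D$ and $\log K/\log D\to\lambda<\infty$.*

1. *If $\lambda=1$ or $\lambda<\lambda_r$, then $\Delta(\hat h,h_0)\to0$ in probability under every sequence $h_0$ with limit $(\gamma_0,A_0,F)$.*
2. *If $\lambda>\lambda_r$, then there is an $F'\ne F$ such that no test consistently separates the sequences with limit $(\gamma_0,A_0,F)$ from those with limit $(\gamma_0,A_0,F')$. In particular, no estimator is consistent under both.*

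**Remark 2** The proof of Part 1 constructs a consistent test of $h_0$ against all $h$ with $\Delta(h,h_0)>\epsilon$. So $\lambda_r$ is the exact exponent at which the truth ceases to be testable. For a symmetric truth, $\hat h$ is consistent with $K=D^{2-\epsilon}$ free hyperparameters, although only a vanishing fraction of the topics occur in the corpus. For $K=D^{1+o(1)}$ it is consistent whether or not there are ties.

**Remark 3** The sum over labellings is essential. If the $z_{di}$ were revealed, maximizing their labelled likelihood would give weight zero to every unused topic. That estimate is inconsistent for every $\lambda>1$.

## 4 Discussion

Our results bear on computation. By (1.1), the maximizer of $m$ over a permutation-invariant set can be unique, as Condition A2 of George and Doss (2018) requires, only if it is symmetric. Also, a Markov chain that stays within one labelling sees only one term of the sum responsible for Theorems 1–3.

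The second difficulty can be removed by symmetrizing their importance weights. Run the chain at a symmetric value $(\alpha^*,\dots,\alpha^*)$. In their ratio of priors, replace $\prod_{d,k}\theta_{dk}^{\alpha_k-\alpha^*}$ by $1/K!$ times the permanent of the matrix with $(j,k)$ entry $\prod_d\theta_{dk}^{\alpha_j-\alpha^*}$. By (1.1) the expectation is unchanged, and the new weight does not depend on the labelling. The price is the evaluation of a permanent.

There are three limitations. First, Part 3 of Theorem 2 does not say how small $\eta$ and $1/V$ must be for a given $K$. Second, we do not treat joint limits with $K\to\infty$ and $K<D$. Third, we show that ties occur with positive probability, but do not determine how many distinct values $\hat\alpha$ typically has when $K$ is large.

## Appendix

We use the Chinese restaurant representation (Blackwell and MacQueen, 1973; Teh et al., 2006). The positions in each document are seated at *tables* by a Chinese restaurant process with parameter $A$, and the tables receive iid topics from $p$. The positions sharing a topic are then seated at *word tables* by a Chinese restaurant process with parameter $\gamma$, and these receive iid uniform terms. The constants $C$ and $c$ may change from line to line.

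### A.1 Identifiability of the Distribution of a Document

Let $P_{\alpha,\beta}$ be the distribution of one document given $\beta$. For known $A$, identifiability is due to Anandkumar et al. (2012). We recover $A$ from the multivariate skewness and kurtosis of Mardia (1970).

**Lemma 1** *If $\beta$ has rank $K$, then $P_{\alpha,\beta}$ determines $(\alpha,\beta)$ up to a simultaneous permutation, and the map $(\alpha,\beta)\mapsto P_{\alpha,\beta}$ has an injective derivative at this point.*

**Proof** The distribution of the first four words gives the moments of $\xi=\beta^\top\theta$ up to order four. The covariance of $\xi$ has rank $d=K-1$, so any competing topic matrix also has rank $K$.

If $\sum p_kx_k=0$ and $M_j=\sum p_kx_k^j$, then the second, third and fourth moments of $\langle\theta,x\rangle$ are
$$\frac{M_2}{A+1},\qquad\frac{2M_3}{(A+1)(A+2)},\qquad\frac{6M_4+3AM_2^2}{(A+1)(A+2)(A+3)}.$$
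Choose affine coordinates in which the rows of $\beta$ become $b_k\in\mathbb R^d$ with $\sum p_kb_k=0$ and $\sum p_kb_kb_k^\top=I$. Then $\langle b_k,b_l\rangle=\delta_{kl}/p_k-1$, and hence
$$\sum_kp_k\|b_k\|^4=d+\sum_{k,l}p_kp_l\langle b_k,b_l\rangle^3 .$$
The standardized version of $\xi$ is $\zeta=(A+1)^{1/2}\sum\theta_kb_k$. The last two displayed formulas give
$$E\|\zeta\|^4=d(d+2)+\frac{3(A+2)}{2(A+3)}\|E\zeta^{\otimes3}\|^2-\frac{2d}{A+2}-\frac{d^2(4A+6)}{(A+2)(A+3)}.\tag{A.1}$$
Both $E\|\zeta\|^4$ and $\|E\zeta^{\otimes3}\|^2$ are affine invariants. They can therefore be computed from any $d$ coordinates of $\xi$ with nonsingular covariance, and are smooth functions of $P_{\alpha,\beta}$. The right side of (A.1) has a positive partial derivative in $A$. So $A$ is determined, and its derivative vanishes in any direction in which that of $P_{\alpha,\beta}$ vanishes.

Given $A$, the first three moments of $\xi$ smoothly determine $T_j=\sum_kp_k\beta_k^{\otimes j}$ for $j\le3$. For generic $u$, the eigenvectors of $T_3(\cdot,\cdot,u)T_2^{+}$ with nonzero eigenvalues are the $\beta_k$. Their scales are fixed by the row sums, and $T_1$ then gives $p$.

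Finally, suppose that $\dot T_2=0$ and $\dot T_3=0$. The first equation forces $\dot\beta_k=\sum_lc_{kl}\beta_l$ for some $c_{kl}$. In the basis of the $\beta_k$, the $(k,k,l)$ entry of $\dot T_3$ gives $c_{kl}=0$ for $l\ne k$. The diagonal entries give $\dot p_k+2p_kc_{kk}=\dot p_k+3p_kc_{kk}=0$. Thus $\dot p=0$ and $\dot\beta=0$. $\square$

### A.2 Proof of Theorem 1

**Proof of Part 1** Let $P_0=P_{\alpha_0,\beta_0}$, and let $\hat P$ be the empirical distribution of the documents, which determines $m$. By Skorokhod's theorem we may assume that $D^{1/2}(\hat P-P_0)$ converges almost surely. We fix a sample point, on which constants may depend.

Let $R_D(\alpha,\beta)$ be the likelihood ratio of $(\alpha,\beta)$ to $(\alpha_0,\beta_0)$. Put $H=\|P_{\alpha,\beta}^{1/2}-P_0^{1/2}\|_2$, and let $\chi^2=D\sum(\hat P-P_0)^2/P_0$, which is bounded. From $\log x\le2(x^{1/2}-1)$ and Cauchy–Schwarz,
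$$\log R_D\le-DH^2+2D^{1/2}\chi H\le2\chi^2-DH^2/2 .$$
Lemma 1 and compactness now give
$$R_D(\alpha,\beta)\le C\exp\Big(-cD\min_\sigma\big\{\|\alpha-\sigma\alpha_0\|^2+\|\beta-\sigma\beta_0\|^2\big\}\Big).\tag{A.2}$$

Let $\pi_\eta$ be the prior density of $\beta$, and define
$$M_D(\eta,t)=D^{K(V-1)/2}\int R_D(\alpha_0+D^{-1/2}t,\beta)\,\pi_\eta(\beta)\,d\beta .$$
This is proportional to $m(\eta,\alpha_0+D^{-1/2}t)$. For bounded $t$, (A.2) shows that only neighborhoods of the points $\sigma^{-1}\beta_0$ with $\sigma\in G$ contribute in the limit.

In such a neighborhood, use $R_D(\alpha,\beta)=R_D(\sigma\alpha,\sigma\beta)$ and substitute $\sigma\beta=\beta_0+D^{-1/2}b$. A Taylor expansion gives
$$\log R_D\to\langle(\sigma t,b),Z\rangle-\tfrac12\|(\sigma t,b)\|^2_{\mathcal I},$$
where $Z\sim\mathcal N(0,\mathcal I)$ is the limit of the normalized score. We integrate over $b$, using (A.2) for domination, and set $Y=Z_\alpha-\mathcal I_{\alpha\beta}\mathcal I_{\beta\beta}^{-1}Z_\beta$. The result is
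$$M_D(\eta,t)\to C_Z\,\pi_\eta(\beta_0)L(t),\tag{A.3}$$
uniformly in $\eta$ and locally uniformly in $t$, where $C_Z>0$ is free of $(\eta,t)$.

Integrating (A.2) also gives $M_D(\hat\eta,\hat t_D)\le Ce^{-c\|\hat t_D\|^2}+o(1)$. Hence $\hat t_D$ is bounded, and Part 1 follows from (A.3). $\square$

**Proof of Part 2** We first show that derivatives in $t$ also converge in (A.3). The probability $P_{\alpha,\beta}(x)$ of a document $x$ is a nonnegative combination of finitely many fixed rational functions of $\alpha$, each positive on the positive orthant. For bounded real $s$, replacing $\alpha$ by $\alpha+iD^{-1/2}s$ therefore multiplies it by $1+iaD^{-1/2}+O(D^{-1})$, with $a$ real and bounded, uniformly in $\beta$ and $x$. This factor has modulus at most $1+C/D$. So the holomorphic functions $M_D(\eta,\cdot)$ are uniformly bounded on compact subsets of $\mathbb C^K$, and Montel's theorem gives the claim.

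Since $L(0)=1$, every maximizer of $L$ satisfies $\|t\|\le C\|Y\|$, with $C$ depending only on $\Omega$. The Hessian of $L$ is negative definite at $t=0$, $Y=0$. Thus there is a ball about the origin such that, for all small $Y$, the Hessian is negative definite on the ball and all maximizers lie in its interior.

For such $Y$ and large $D$, the point $\hat t_D$ lies in the ball, on which $M_D(\hat\eta,\cdot)$ is strictly concave and $G$-invariant. Hence $\hat t_D$ is fixed by $G$. Coordinates in different blocks remain distinct because $\hat\alpha\to\alpha_0$. Small values of $Y$ have positive probability, so the result follows. $\square$

### A.3 Proof of Theorem 2

We begin with Part 3, whose proof also shows that $\Omega\preceq\Omega_*$.

**Proof of Part 3** Write $\Omega(\beta)$ for the efficient information at $(\alpha_0,\beta)$. The number $t^\top\Omega(\beta)t$ is the minimum, over matrices $\dot\beta$ with zero row sums, of the Fisher information in the direction $(t,\dot\beta)$. Passing each word through a stochastic matrix $M$ carries this direction to the direction $(t,\dot\beta M)$ at $\beta M$, and cannot increase the information. Hence
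$$\Omega(\beta_0M)\preceq\Omega(\beta_0)\preceq\Omega(I)=\Omega_* .$$

Let $M$ send each term $v$ to an index $k$ that maximizes $\beta_{0,kv}$. For $k\ne l$, the $(k,l)$ entry of $\beta_0M$ is at most $\sum_v(\beta_{0,kv}\beta_{0,lv})^{1/2}$, whose expectation is
$$V\left(\frac{\Gamma(\eta+\frac12)\Gamma(V\eta)}{\Gamma(\eta)\Gamma(V\eta+\frac12)}\right)^2\le C(\eta+1/V).$$
So $\beta_0M\to I$ in probability. At the identity matrix all document probabilities are positive, and the information is nonsingular by Lemma 1. Thus $\Omega(\cdot)$ is continuous there, and $\kappa\to1$. $\square$

Because $\Omega_*^{1/2}$ commutes with $G$, the substitution $t\mapsto\Omega_*^{1/2}t$ preserves the form of (2.1). We may therefore assume from now on that $\kappa^{-1}I\preceq\Omega\preceq I$.

**Proof of Part 1** Put $\Sigma=\Omega^{-1}$, $X=\Sigma Y$ and $\ell=\kappa r\log^3K$. Let $P_t$ be the average over $\sigma\in G$ of $\mathcal N(\sigma t,\Sigma)$, with density $f_t$. Then $X\sim P_0$ and $L(t)=f_t(X)/f_0(X)$. We proceed in three steps.

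*1. A latent histogram.* Let $\phi_v$ be the $\mathcal N(0,v)$ density, and let $\delta=(\log K)^{-1/2}$. For $v\ge1/4$ and all $x$, Poisson summation gives
$$\Big|\delta\sum_{y\in\delta\mathbb Z}\phi_v(y-x)-1\Big|\le2\sum_{j\ge1}K^{-\pi^2j^2/2}\le\frac1{4K}.$$
We also have $\phi_{1/2}(y-s)\phi_{1/2}(x-y)=\phi_1(x-s)\phi_{1/4}(y-(x+s)/2)$. Sum this identity over $y\in\delta\mathbb Z$, take the product over coordinates, convolve with $\mathcal N(0,\Sigma-I)$, and average over $G$. We obtain
$$\tfrac12P_t\le\sum_ya_t(y)Q_y\le2P_t.\tag{A.4}$$
Here $y$ runs over the $G$-orbits in $(\delta\mathbb Z)^K$, and $Q_y$ is the average over $G$ of $\mathcal N(\sigma y,\Sigma-I/2)$, which is free of $t$. The weight $a_t(y)$ is the sum of $\prod_k\delta\phi_{1/2}(y'_k-t_k)$ over $y'$ in the orbit, so $a_t(y)\le2$.

For any event $E$, the product $a_t(y)Q_y(E)$ is at most $2P_t(E)$ and at most $2Q_y(E)$. It is therefore at most their geometric mean, and (A.4) gives
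$$\int_E\sup_{t\in\mathcal B}f_t\le4\Big(\sup_{t\in\mathcal B}P_t(E)\Big)^{1/2}\sum_yQ_y(E)^{1/2}.\tag{A.5}$$

*2. Counting histograms.* Let $b=3(\kappa\log K)^{1/2}$ and $E_1=\{\|X\|_\infty\le b\}$, so that $P_0(E_1^c)\le1/(4K)$. Let $y^{(j)}$ be the largest absolute entry of $y$ in block $j$. Separating $\sigma y$ from the cube $E_1$ by a hyperplane gives
$$Q_y(E_1)\le\exp\Big(-\sum_{j=1}^r(y^{(j)}-b)_+^2/(2\kappa)\Big).$$
An orbit is specified by one histogram for each block. For an integer $u\ge1$, a block has at most $(K+1)^{2u/\delta+1}$ histograms with $y^{(j)}<u$. Hence
$$\sum_yQ_y(E_1)^{1/2}\le\Big[\sum_{u\ge1}\exp\Big(Cu\log^{3/2}K-\frac{(u-1-b)_+^2}{4\kappa}\Big)\Big]^r\le e^{C\ell}.\tag{A.6}$$
With $\mathcal B=\mathbb R^K$, (A.5) shows that $E(1_{E_1}\max_tL(t))\le4e^{C\ell}$. By Markov's inequality, the first bound in Part 1 fails on a subset of $E_1$ of probability at most $1/(4K)$.

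*3. A test.* Let $\mathcal B=\{t:\|t\|^2\ge R\}$ and $E_2=\{\|X\|^2\le\operatorname{tr}\Sigma+R/2\}$. For $Z\sim\mathcal N(0,\Sigma)$, Lemma 1 of Laurent and Massart (2000) shows that each of the events
$$\|Z\|^2-\operatorname{tr}\Sigma\ge2\kappa(Kx)^{1/2}+2\kappa x\qquad\text{and}\qquad\|Z\|^2-\operatorname{tr}\Sigma\le-2\kappa(Kx)^{1/2}$$
has probability at most $e^{-x}$.

If $X=\sigma t+Z$ with $t\in\mathcal B$, then $E_2$ requires either $\|Z\|^2-\operatorname{tr}\Sigma\le-R/4$ or $\langle Z,\sigma t\rangle\le-\|t\|^2/8$. Thus
$$\sup_{t\in\mathcal B}P_t(E_2)\le e^{-R^2/(64\kappa^2K)}+e^{-R/(128\kappa)}.$$
Take $R=C'\kappa\{(K\ell)^{1/2}+\ell\}$ with $C'$ a large absolute constant. Then $P_0(E_2^c)\le1/(4K)$. By (A.5) and (A.6), the last term of (2.2), with $E=E_1\cap E_2$, is also at most $1/(4K)$.

The four exceptional probabilities sum to at most $1/K$. Since $\|t\|_\Omega\le\|t\|$ and $R\le C\kappa^2(rK)^{1/2}\log^3K$, the proof is complete. $\square$

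**Proof of Part 2** Let $t$ maximize $L$, and let $Q$ be the distribution on $G$ proportional to the summands in (2.1). The gradient of $\log L$ vanishes at $t$ and its Laplacian is nonpositive. This gives
$$E_Q\langle\sigma t,Y\rangle=E_Q\|\sigma t\|_\Omega^2,\qquad E_Q\|Y-\Omega\sigma t\|^2\le\operatorname{tr}\Omega.\tag{A.7}$$
By the first relation, the relative entropy of $Q$ from the uniform distribution is $\frac12E_Q\|\sigma t\|_\Omega^2-\log L(t)$, which is at most $\|t\|^2/2$.

Put $a=\Omega Y$, and let $\bar a$ be the mean of its entries. The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). Split $t$ into its positive and negative parts, and apply Cauchy–Schwarz, negative association and Hoeffding's lemma. For uniform $\sigma$, we get
$$\log E\,e^{\langle a,\sigma t\rangle}\le\bar a\sum_kt_k+\|a\|_\infty^2\|t\|^2 .$$
The entropy inequality now bounds $E_Q\langle a,\sigma t\rangle$, and the second relation in (A.7) yields
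$$\|Y\|^2-\operatorname{tr}\Omega\le2E_Q\langle a,\sigma t\rangle\le K\bar a^2+2(1+\|a\|_\infty^2)\|t\|^2 .$$

The covariance of $a$ is at most $I$. So, with probability tending to one, $K\bar a^2\le\log K$ and $\|a\|_\infty^2\le3\log K$. The left side is a sum of $K$ independent centered $\chi_1^2$ variables with weights in $[1/\kappa,1]$. By Lyapunov's theorem, it exceeds $K^{1/2}/(4\kappa)$ with probability at least $.42$ for large $K$. Since $\|t\|_\Omega^2\ge\|t\|^2/\kappa$, the result follows. $\square$

When $\kappa=1$, the relations (A.7) can be applied to each block separately. They give $\|t\|^2\ge\sum_j(\|Y_{[j]}\|^2-K_j)_+$, where $Y_{[j]}$ is block $j$ of $Y$ and $K_j$ is its size. For equal blocks this has expectation of order $(rK)^{1/2}$, so the dependence on $r$ in the error bound is also correct.

### A.4 Proof of Theorem 3

**Proof of Part 1** It suffices to consider subsequences along which $K/V\to\varrho\in[0,1]$. Fix $\epsilon>0$, and let $\mathcal B=\{h:\Delta(h,h_0)>\epsilon\}$, $N=nD$ and $J=\log^2D$. Let $\hat c_1,\hat c_2,\hat c_3$ be the proportions of documents in which, respectively,
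$$w_{d1}=w_{d2},\qquad w_{d1}=w_{d2}=w_{d3},\qquad w_{d1}=w_{d2}\ne w_{d3}=w_{d4}.$$
We first bound the cost of the supremum in (2.2), and then construct the test.

*1. The cost of the supremum.* Let $\varphi$ be the multiset of the numbers of tables assigned to the topics that are used. Consider a seating of all documents, together with a partition of its tables into topics. Its probability is a function of $(\alpha,\varphi)$ times a factor free of $\alpha$. By exchangeability of the topics,
$$m_w(h)=\sum_\varphi P_\alpha(\varphi)\,g_\eta(w\mid\varphi),\tag{A.8}$$
where the conditional distribution $g_\eta$ is free of $\alpha$.

Fix $c_0>0$. Let $E$ be any set of corpora in which $\hat c_1\ge c_0$ and no term occurs more than $J$ times. Let $u(\varphi)$ be the sum of the elements of $\varphi$ that exceed $J^4$. We claim that, for large $D$,
$$\sup_\eta g_\eta(E\mid\varphi)\le e^{-u(\varphi)/(2J)}.\tag{A.9}$$
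To see this, condition on $z$ and generate the words in order.

- Suppose that $\gamma>J^2$. As long as no term has occurred more than $J$ times, the conditional probability that $w_{d2}=w_{d1}$ is at most $(\eta+J)/\gamma\le1/V+1/J$. So $E$ has probability at most $2^D(1/V+1/J)^{c_0D}\le e^{-D}$. This suffices because $u(\varphi)\le N$.
- Suppose that $\gamma\le J^2$. On $E$, a topic with $s>J^4$ words has at least $s/J$ word tables. Its number of word tables is a sum of independent indicators with total mean at most $CJ^{5/2}$. So this event has probability at most $\exp(CJ^{5/2}-s/J)\le e^{-s/(2J)}$. Multiplying over topics gives (A.9).

An integer $u$ has at most $e^{3\sqrt u}$ partitions, so at most $(N+1)^{J^4}e^{3\sqrt u}$ multisets have $u(\varphi)=u$. Therefore
$$\sum_\varphi\sup_\eta g_\eta(E\mid\varphi)^{1/2}\le\exp(C\log^9D).\tag{A.10}$$

We next handle the supremum over $\eta$. Let $(x)_j$ denote a rising factorial. Given $z$, the probability of $w$ is $\prod_k\{\prod_v(\eta)_{n_{kv}}/(V\eta)_{n_k}\}$, where $n_{kv}$ counts term $v$ in topic $k$ and $n_k=\sum_vn_{kv}$. After multiplication by $\{(V\eta)_N\}^N$, this is a polynomial in $\eta$ of degree at most $N^2$. Hence, for fixed $\varphi$, the vectors $g_\eta(\cdot\mid\varphi)$ span a space of dimension at most $N^2+1$.

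In any bounded family of nonnegative vectors spanning $j$ dimensions, choose $j$ members of the closure with maximal absolute determinant. (This is Auerbach's classical construction.) By Cramer's rule, every member is a combination of these with coefficients in $[-1,1]$, and so is dominated by their sum. Applying this to each term of (A.8) gives
$$\sum_{w\in E}\sup_{h\in\mathcal B}m_w(h)\le(N^2+1)\sum_\varphi\sup_{h\in\mathcal B}P_\alpha(\varphi)g_\eta(E\mid\varphi).$$
Each product on the right is at most $P_h(E)$ and at most $g_\eta(E\mid\varphi)$. By (A.10),
$$\sum_{w\in E}\sup_{h\in\mathcal B}m_w(h)\le\exp(C\log^9D)\Big(\sup_{h\in\mathcal B}P_h(E)\Big)^{1/2}.\tag{A.11}$$

We record one more consequence of (A.9). The first words of the documents have iid topics. If $\max_kp_k>D^{-1/2}$, then $u(\varphi)\ge D^{1/2}/2$ except with probability $\exp(-D^{1/2}/8)$. Thus, for large $D$,
$$P_h(E)\le\exp(-D^{1/3})\quad\text{whenever }\max_kp_k>D^{-1/2}.\tag{A.12}$$

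*2. Three concentration statements.* Suppose now that $\max_kp_k\le D^{-1/2}$. Each of (A.13)–(A.15) below fails with probability at most $\exp(-D^\delta)$ for some $\delta>0$, and the error terms are uniform in $h$.

(a) Given $\beta$, each $\hat c_l$ is an average of iid indicators. Changing $\beta_k$ changes its conditional mean by at most $4p_k$, and $\sum p_k^2\le D^{-1/2}$. The inequalities of Hoeffding and McDiarmid therefore show that $\hat c_l$ concentrates about its mean.

Among the first four positions of a document, distinct tables have distinct topics and distinct word tables have distinct terms, except with probability $O(D^{-1/2}+V^{-1})$. The seating probabilities then give
$$\hat c_l=c_l(A,\gamma)+o(1),\qquad l=1,2,3,\tag{A.13}$$
where
$$c_1=\frac1{(1+A)(1+\gamma)},\quad c_2=\frac{4c_1}{(2+A)(2+\gamma)},\quad c_3=\frac{6\gamma+A(2+\gamma)(3+\gamma)/(1+\gamma)}{\prod_{j=1}^3(j+A)(j+\gamma)}.$$
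The values $c_1,c_2$ determine $A+\gamma$ and $A\gamma$. The difference $c_3(A,\gamma)-c_3(\gamma,A)$ is a positive multiple of $A\gamma(\gamma-A)$. Consequently, if $c_l(A,\gamma)\to c_l(A_0,\gamma_0)$ for $l=1,2,3$, then $(A,\gamma)$ is bounded and converges to $(A_0,\gamma_0)$.

(b) Let $q=\sum_kp_k\beta_k$, and let $\tau$ be the probability measure $\sum_vq_v\delta_{Kq_v}$. Let $X$ equal $Kp_k$ with probability $p_k$, and let $U\sim\mathrm{Beta}(1+\eta,\gamma-\eta)$ be independent of $X$. For each $s>0$,
$$\int e^{-sx}\,d\tau=E(e^{-sXU})\exp\Big(-\frac KV\,E\,\frac{1-e^{-sXU}}{XU}\Big)+o(1).\tag{A.14}$$
Indeed, changing $\beta_k$ changes the left side by at most $2p_k$, so it concentrates about its mean. To compute the mean, draw $k$ from $p$ and then $v$ from $\beta_k$. Given $(k,v)$, the variable $\beta_{kv}$ is distributed as $U$, and the other rows retain their prior distribution. The mean is therefore
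$$\sum_kp_kE(e^{-sKp_kU})\prod_{l\ne k}(1-e_l),\qquad e_l=E(1-e^{-sKp_l\beta_{l1}}).$$
Here $e_l\le sp_l$, and size-biasing gives $\sum_le_l=(K/V)E\{(1-e^{-sXU})/(XU)\}$. This proves (A.14).

(c) Form disjoint groups of $D'=\lfloor D/\log D\rfloor$ documents, and put $\rho=D'/K$, which tends to zero. Count the terms that occur as a first word in each of the first $j$ groups, and let $S_j$ be this count divided by $K\rho^j$. Define
$$f(x)=\frac{1-(1-x/K)^{D'}}{\rho},\qquad\tilde\tau=\frac1K\sum_vf(Kq_v)\,\delta_{f(Kq_v)}.$$
Then $s_j:=E(S_j\mid\beta)=\int x^{j-1}\,d\tilde\tau$.

Given $\beta$, the count is a sum of negatively associated indicators, so Chernoff's bounds apply (Dubhashi and Ranjan, 1998). They show that
$$|S_j-s_j|\le(1+s_j)/\log D\tag{A.15}$$
fails with probability at most $2\exp\{-K\rho^j/(3\log^2D)\}$. Now $K\rho^j=D^{j-\lambda(j-1)+o(1)}$. By the hypothesis on $\lambda$, the limiting exponent is positive for every finite $j\le2r$.

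The function $f$ is increasing, and $x-\rho x^2/2\le f(x)\le x$. So the integrals of a continuous compactly supported function under $\tau$ and $\tilde\tau$ differ by $o(1)$, uniformly in $q$. Both measures have mass at most one. Hence, if either converges weakly to a probability measure, so does the other, with the same limit.

*3. The test under $h_0$.* Under $h_0$, the variable $X$ is bounded by a constant $b$, and converges in distribution to $X_0\sim x\,F(dx)$. Also, $U$ converges in distribution to $U_0\sim\mathrm{Beta}(1,\gamma_0)$. By (A.14), $\tau$ converges in probability to the distribution $\tau_0$ of
$$X_0U_0+Z,\tag{A.16}$$
where $Z$ is independent and infinitely divisible, with $j$th cumulant $\varrho E(X_0U_0)^{j-1}$.

The description of the mean of $\tau$ in (b) gives
$$E\int e^x\,d\tau\le e^b(1+e^b/V)^K\le C.$$
It follows that $\tau_0$ has moments of all orders. Since $\int e^x\,d\tilde\tau\le\int e^x\,d\tau$, we also have $s_j\to\int x^{j-1}\,d\tau_0$ in probability.

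Let $N_v$ be the number of occurrences of term $v$, and choose $a>0$ with $n(e^{an}-1)\le1$. Given $\beta$, a document contains $v$ with probability at most $nq_v$, so $E(e^{aN_v}\mid\beta)\le e^{Dq_v}\le e^{Kq_v}$. Therefore
$$E\sum_v(e^{aN_v}-1)\le K\,E\int e^x\,d\tau\le CK,$$
and $\max_vN_v\le J$ with probability tending to one.

Let $E_i$ be the event that:

- $\max_vN_v\le J$;
- $|\hat c_l-c_l(A_0,\gamma_0)|\le1/i$ for $l=1,2,3$;
- $|S_j-\int x^{j-1}\,d\tau_0|\le1/i$ for $1\le j\le\min(i,2r)$.

We have shown that $P_{h_0}(E_i)\to1$ for every $i$. For all large $i$, Step 1 applies to $E_i$ with $c_0=c_1(A_0,\gamma_0)/2$.

*4. The test under the alternatives.* By (2.2) and (A.11), it remains to find a large $i$ such that $\sup_{h\in\mathcal B}P_h(E_i)\le\exp(-\log^{10}D)$ for all large $D$.

Suppose that there is none. Then, along a subsequence with $i\to\infty$, there are $h\in\mathcal B$ with $P_h(E_i)>\exp(-\log^{10}D)$. By (A.12), they eventually satisfy $\max_kp_k\le D^{-1/2}$. The failure probabilities in Step 2 are of smaller order than $P_h(E_i)$. A diagonal argument therefore gives outcomes $(\beta,w)$, with $w\in E_i$, along which (A.13), (A.14) for each rational $s$, and (A.15) for each finite $j\le2r$ eventually hold. The rest of the argument is deterministic, and we pass to further subsequences as needed.

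By (A.13), $(A,\gamma)\to(A_0,\gamma_0)$. By (A.15), the moments of $\tilde\tau$ of orders $0,\dots,2r-1$ converge to those of $\tau_0$. In particular, its mass tends to one and its first moment is bounded. So $\tilde\tau$ and $\tau$ converge weakly to a probability measure $\tau_*$.

Suppose that $r<\infty$. By uniform integrability, the moments of $\tau_*$ agree with those of $\tau_0$ up to order $2r-2$. By Fatou's lemma, its moment of order $2r-1$ is no larger than that of $\tau_0$.

Let $X$ converge in distribution to $X_*$, with values in $[0,\infty]$. Passing to the limit in (A.14) and then letting $s\downarrow0$ shows that $X_*$ is finite. Thus $\tau_*$ is given by (A.16) with $X_*$ in place of $X_0$. The $j$th moment of (A.16) is $E(U_0^j)E(X_0^j)$ plus a polynomial in the lower moments of $X_0$, whose coefficients depend only on $\gamma_0$ and $\varrho$. By induction,
$$EX_*^j=EX_0^j\quad(j\le2r-2),\qquad EX_*^{2r-1}\le EX_0^{2r-1}.$$

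The empirical distributions of the $Kp_k$ have mean one, so they converge to a probability measure $F_*$, and $X_*\sim x\,F_*(dx)$. Hence $F_*$ and $F$ have the same moments up to order $2r-1$, and the moment of order $2r$ of $F_*$ is no larger than that of $F$. If $x_1,\dots,x_r$ are the atoms of $F$, then
$$\int\prod_{j=1}^r(x-x_j)^2\,dF_*\le\int\prod_{j=1}^r(x-x_j)^2\,dF=0 .$$
So $F_*$ is supported on these atoms, and the lower moments give $F_*=F$. If $r=\infty$, the same induction shows that all moments agree, and $F_*=F$ because $F$ has compact support.

Weak convergence together with convergence of the means implies convergence in the Wasserstein distance $W_1$. The $W_1$ distance between the empirical distributions of $Kp_k$ and $Kp_{0k}$ equals $\min_\sigma\|p-\sigma p_0\|_1$. Therefore $\Delta(h,h_0)\to0$, which contradicts $h\in\mathcal B$. $\square$

**Proof of Part 2** We use the moment-matching method of Raskhodnikova et al. (2009). If $r<\infty$, let $j=2r-1$. Otherwise choose any $j$ with $\lambda>(j+1)/j$. Let $I\subset(0,\infty)$ be a compact interval whose interior contains the support of $F$.

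A polynomial that is nonnegative on $I$ and has integral zero under $F$ has a multiple root at every support point. If its degree is at most $j$, it therefore vanishes identically. By the supporting hyperplane theorem, the vector of the first $j$ moments of $F$ is interior to the set of such vectors for distributions on $I$. So there is a distribution $F'$ on $I$ with the same first $j$ moments and with positive mass at an endpoint. In particular, $F'\ne F$.

Draw $x_1,x_2,\dots$ iid from $F$ or from $F'$, and set $\alpha_k=A_0x_k/\sum_{l\le K}x_l$ and $\eta=\gamma_0/V$. Almost surely this sequence has the corresponding limit. By dominated convergence, a consistent test would distinguish the two resulting mixture distributions of the corpus.

Let $\omega=2N/K$, and let $\xi_1,\dots,\xi_K$ be conditionally independent Poisson variables with means $\omega x_k$. Their sum is at least $N$ with probability tending to one. Listing $\xi_k$ copies of each $k$ in random order produces iid draws from $p$, which can be used to label the tables. Thus, up to $o(1)$ in total variation, the corpus is obtained from $(\xi_k)$ by the same randomization in both cases.

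Expand the Poisson probabilities in powers of $\omega$. The terms of degree at most $j$ agree under $F$ and $F'$, so the two distributions of $(\xi_k)$ are at total variation distance at most
$$K\sum_{l>j}\frac{(2\omega\max I)^l}{l!}=O(K\omega^{j+1}).$$
Since $K\omega^{j+1}=D^{j+1-\lambda j+o(1)}\to0$, no consistent test exists. $\square$
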